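# Lipschitz convex-valued maps whose addition preserves second-order proto-differentiability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider locally Lipschitz maps from an open subset of $\mathbb R^n$, $n\ge1$, to $\mathbb R^m$ that have nonempty compact convex values and are everywhere second-order proto-differentiable. We determine the members of this class whose sum with every locally defined member stays in the class. For $m\ge2$, they are exactly the single-valued maps with finite parabolic second-order derivatives. For $m=1$, they are the intervals whose endpoints are such functions. We also study compact convex sets whose second-order contingent and adjacent sets coincide. In the plane, Minkowski addition preserves this property. In $\mathbb R^3$, we construct one convex body $A$ with the property such that, for every compact convex set $C$ with more than one point, the sum of $C$ and some rotation of $A$ does not have it.

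**Key words:** second-order proto-differentiability, sum rule, Minkowski sum, metric projection, generalized perturbation map

## 1. INTRODUCTION

Li and Liao [2] stated that the sum of a second-order semi-differentiable map and a second-order proto-differentiable map is second-order proto-differentiable. Anh [1] found a gap in their argument for set-valued summands, and referred to a first-order counterexample of Lee and Huy [3]. He recovered the statement when the semi-differentiable summand is single-valued, and also when the two summands satisfy a joint condition on their TP-derivatives. Sum rules under metric subregularity, another joint condition, are given in [1, 4].

Among these repairs, only single-valuedness concerns one summand alone. We ask whether some better set-valued maps, such as balls, polytopes or maps with convex graph, can also be added to every second-order proto-differentiable map. We answer this for locally Lipschitz maps with compact convex values in finite dimensions. If the domain has positive dimension and the range has dimension at least two, single-valuedness is necessary (Theorem 3.2). For Minkowski sums of compact convex sets, the corresponding statement holds exactly from dimension three on (Theorem 3.1). Earlier counterexamples concern particular pairs, while here one summand is arbitrary.

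The closest geometric results concern the smoothness of Minkowski sums. The sum of two $C^2$ plane convex bodies is $C^2$ [5], but from dimension three on the sum of two $C^\infty$ bodies need not be $C^2$ [6, 7]. On the other hand, adding a ball preserves the smoothness class of every $C^2$ body [8]. Theorem 3.1 shows that, for second-order tangent sets in dimension at least three, only a point can play the role of the ball.

Our construction uses two known ideas. The first is that the shadow of a body can be less regular than the body [6]. The second is that a self-similar oscillation separates the inner and outer second-order tangent sets [9, 10]. We place the oscillation at distance $t^{3/2}$ from a tangent ray, where parabolic arcs cannot detect it. This is the kind of behaviour that second-order regularity [10] and parabolic regularity [11, 12] are designed to exclude.

Section 2 contains the definitions and some reductions. Section 3 contains the results and an application to generalized perturbation maps.

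## 2. PRELIMINARIES

All spaces are finite-dimensional and Euclidean. We write $X=\mathbb R^n$ and $Y=\mathbb R^m$, and $\Omega$ is a nonempty open subset of $X$. A convex body is a compact convex set with nonempty interior.

**Definition 2.1** ([1, 10]). For a set $S$, a point $x\in S$ and a direction $w$, the second-order contingent and adjacent sets are

$$T^2(S,x,w):=\{u\mid \exists t_k\to0^+,\ \exists u_k\to u,\ x+t_kw+\tfrac12t_k^2u_k\in S\},$$

$$T^{b(2)}(S,x,w):=\{u\mid \forall t_k\to0^+,\ \exists u_k\to u,\ x+t_kw+\tfrac12t_k^2u_k\in S\}.$$

We call $S$ *second-order derivable* if these sets coincide for all $x\in S$ and all $w$.

**Remark 2.1.** (i) The property is local and is preserved by invertible affine maps and by products. If $O$ is open and nonempty, then $S\times O$ has the property if and only if $S$ has it.

(ii) Both sets are empty if $w$ is not in the contingent cone $T(S,x)$. If $S$ is convex and $w=0$, both equal $T(S,x)$.

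(iii) Suppose that, near $x$, the set $S$ is defined by finitely many $C^2$ inequalities $g_i\le0$, and that some vector has negative inner product with all active gradients $\nabla g_i(x)$. Then the two sets coincide and are nonempty for every $w\in T(S,x)$, see [11, Proposition 13.13].

**Definition 2.2** ([1, 2]). Let $H:\Omega\to2^Y$, $(x,y)\in gr(H)$ and $(w,r)\in X\times Y$. Put

$$H_t(u):=\frac{2}{t^2}\Big(H\big(x+tw+\tfrac12t^2u\big)-y-tr\Big).$$

The second-order contingent derivative $D^2H$ and adjacent derivative $D^{b(2)}H$ are the maps with graphs $T^2(gr(H),(x,y),(w,r))$ and $T^{b(2)}(gr(H),(x,y),(w,r))$. The lower Dini derivative is $D^2_lH(u):=\liminf_{t\to0^+,\,u'\to u}H_t(u')$. The map $H$ is *second-order proto-differentiable* if $D^2H=D^{b(2)}H$, and *second-order semi-differentiable* if $D^2H=D_l^2H$. When no point is specified, we require the equality at all points of the graph and in all directions.

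**Remark 2.2.** If $H$ is locally Lipschitz for the Hausdorff distance, then $H_t$ is Lipschitz on bounded sets, uniformly for small $t$. Hence

$$D^2H(u)=\limsup_{t\to0^+}H_t(u),\qquad D^{b(2)}H(u)=D_l^2H(u)=\liminf_{t\to0^+}H_t(u).\tag{1}$$

For such maps, proto- and semi-differentiability therefore coincide, and they are inherited by $H\circ\ell$ for every affine map $\ell$.

**Definition 2.3.** Let $\mathcal L(\Omega,Y)$ be the class of locally Lipschitz, second-order proto-differentiable maps $\Omega\to2^Y$ with nonempty compact convex values. A map $F\in\mathcal L(\Omega,Y)$ is a *universal summand* if $F+G\in\mathcal L(\Omega',Y)$ for every open $\Omega'\subseteq\Omega$ and every $G\in\mathcal L(\Omega',Y)$.

The sum $F+G$ is always locally Lipschitz with compact convex values, so only its proto-differentiability is in question.

**Definition 2.4.** (i) A locally Lipschitz map $f:\Omega\to Y$ is *parabolically differentiable* if for all $x,w,u$ there is $v\in Y$ with

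$$f(x+tw+\tfrac12t^2u)=f(x)+tf'(x;w)+\tfrac12t^2v+o(t^2)\quad(t\to0^+).$$

(ii) Let $\mathcal E(\Omega)$ be the class of locally Lipschitz $f:\Omega\to\mathbb R$ for which

$$q_t:=\frac2{t^2}\big(f(x+tw+\tfrac12t^2u)-f(x)-tr\big)$$

has a limit in $[-\infty,+\infty]$ as $t\to0^+$, for all $x,w,u,r$.

**Remark 2.3.** Let $f\in\mathcal E(\Omega)$. Then $f'(x;w)$ exists, since an $r$ strictly between the lower and upper Dini derivatives would give $q_t$ both cluster values $\pm\infty$. For $r\ne f'(x;w)$ the limit is infinite. For $r=f'(x;w)$, its finiteness depends neither on $u$ nor on positive rescaling of $w$, and it is finite if $w=0$. Thus $f$ is parabolically differentiable as soon as its restrictions to lines are.

The class $\mathcal E$ is stable under change of sign, restriction to lines, and addition of parabolically differentiable functions.

**Lemma 2.1.** *(i) Let $f:\Omega\to\mathbb R$ be locally Lipschitz, and let $S$ be second-order derivable with $gr(f)\subseteq S\cap(\Omega\times\mathbb R)\subseteq epi(f)$. Then $f\in\mathcal E(\Omega)$.*

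*(ii) Let $f_1\le f_2$ be locally Lipschitz. Then $[f_1,f_2]\in\mathcal L(\Omega,\mathbb R)$ if and only if $f_1,f_2\in\mathcal E(\Omega)$.*

*Proof.* (i) The quotient $q_t$ is continuous in $t>0$. If it has no limit, it therefore has two finite cluster values $\alpha<\alpha'$. Then $(u,\alpha)\in T^2(S,(x,f(x)),(w,r))$. Take $t_k\to0^+$ with $q_{t_k}\to\alpha'$. Derivability and the inclusion in $epi(f)$ give $(u_k,v_k)\to(u,\alpha)$ with $v_k\ge q_{t_k}-L\|u_k-u\|$, where $L$ is a Lipschitz constant of $f$. This yields $\alpha\ge\alpha'$, a contradiction.

(ii) Necessity follows from (i), applied to $f_1$ and, after reflection, to $-f_2$. Conversely, for $H=[f_1,f_2]$ both endpoints of the interval $H_t(u)$ converge in $[-\infty,+\infty]$. Hence the two limits in (1) agree. ∎

We use the following identity to lower the dimension of $Y$. Let $\pi$ be the orthogonal projection onto a subspace $V\subseteq Y$, and let $B_\rho$ be the closed ball of radius $\rho$ about $0$ in $V^\perp$. If $M\subseteq V$ and $\|c\|\le\rho-1$ for all $c\in C$, then

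$$\big(C+M\times B_\rho\big)\cap(V\times\operatorname{int}B_1)=(\pi C+M)\times\operatorname{int}B_1.\tag{2}$$

**Lemma 2.2.** *If $F$ is a universal summand, then so are*

*(i) the map $s\mapsto F(x_0+se)$, where $x_0\in\Omega$ and $\|e\|=1$;*

*(ii) the map $\pi F$, with range space $V$;*

*(iii) the map $x\mapsto\Lambda F(x)+\ell(x)$, where $\Lambda$ is linear and invertible and $\ell$ is affine.*

*Proof.* Let $G\in\mathcal L$ be the map to be added. The choice $G=\{0\}$ will show that the new map itself belongs to $\mathcal L$.

For (i), add $G(\langle x-x_0,e\rangle)$ to $F(x)$ and restrict the sum to the line, using Remark 2.2. For (ii), work on an open set where $F$ is bounded, add $G\times B_\rho$ to $F$, and use (2) with Remark 2.1(i). For (iii), write $\Lambda F+\ell+G=\Lambda(F+\Lambda^{-1}G)+\ell$. ∎

## 3. MAIN RESULTS

We begin with the known sufficient condition, stated for our class.

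**Proposition 3.1** (see Proposition 3.2 in [1]). *Every parabolically differentiable map $f:\Omega\to Y$ is a universal summand.*

*Proof.* With $v$ as in Definition 2.4(i), the set $(f+G)_t(u)$ for the direction $(w,r)$ is the set $G_t(u)$ for the direction $(w,r-f'(x;w))$, translated by $v+o(1)$. Now apply (1). ∎

The finiteness of $v$ cannot be omitted.

**Lemma 3.1.** *Let $I\subseteq\mathbb R$ be open and $f\in\mathcal E(I)$. If $f+g\in\mathcal E(I)$ for all $g\in\mathcal E(I)$, then $f$ is parabolically differentiable.*

*Proof.* Suppose not. By Remark 2.3, after a translation and a reflection, the quotient $q_t$ of $f$ at $0$ has an infinite limit for all $w>0$ and all $u,r$. Let $h(x)=x^2\sin(\ln x)$ for $x>0$ and $h(x)=0$ for $x\le0$.

The function $h$ is locally Lipschitz and is smooth away from $0$. Moreover, $h(tw+\frac12t^2u)$ is $o(t^2)$ for $w\le0$ and $O(t^2)$ for $w>0$. Hence $g:=h-f\in\mathcal E(I)$. But $f+g=h\notin\mathcal E(I)$. ∎

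**Remark 3.1.** The map $x\mapsto\{|x|^{3/2}\}$ belongs to $\mathcal L(\mathbb R,\mathbb R)$ and is not a universal summand. So, in the single-valued case of Proposition 3.2 in [1], the second-order derivative must be understood to have nonempty values.

We now construct the body used to rule out set-valued summands. For $x>0$ and $y\in\mathbb R$, put

$$b(x):=\tfrac15\sqrt x\,\sin(\ln x),\qquad \psi_1:=\frac{2y^2}{x},\qquad \psi_2:=\frac{y^2}{x}+x^2-b(x)y,\qquad \psi:=\max\{\psi_1,\psi_2\},$$

and define

$$A:=\operatorname{cl}(epi(\psi))\cap\{(x,y,z)\mid x+z\le1\}.$$

From now on, $\lambda:=99/100$, $s_k:=e^{-k\pi}$ and $\sigma_k:=e^{-(k+1/2)\pi}$ for $k\ge1$.

**Proposition 3.2.** *The set $A$ is a second-order derivable convex body containing $0$ and $(0,0,1)$, and $T^2(A,a,w)\ne\emptyset$ whenever $w\in T(A,a)$. Moreover:*

*(a) every $(x,y,z)\in A$ satisfies $x\ge0$, $z\ge\lambda x^2$ and $2y^2\le xz$;*

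*(b) every $(x,y,z)\in A$ satisfies $z\ge2s_kx-s_k^2$ for all $k$;*

*(c) $A$ contains points $a_k=(\sigma_k,y_k,\lambda\sigma_k^2)$ with $|y_k|=\sigma_k^{3/2}/10$.*

*Proof. Convexity.* Put $\eta:=y/x^{3/2}$. Then

$$\psi_1-\psi_2=x^2\big(\eta^2-1+\tfrac15\eta\sin(\ln x)\big),$$

so $\psi$ equals the convex function $\psi_1$ near every point with $|\eta|\ge2$.

Now let $|\eta|<2$. The number $\beta:=\sqrt x\,b'(x)$ satisfies $|\beta|\le3/10$, and $b''(x)=-\frac14x^{-3/2}\sin(\ln x)$. We have $\partial_{yy}\psi_2=2/x>0$ and

$$x\det\nabla^2\psi_2=4+\tfrac12\eta\sin(\ln x)-4\beta\eta-\beta^2\ge4-1-2.4-0.09>0.$$

Thus $\psi$ is locally convex on the half-plane $x>0$, and hence convex.

Let $Q$ be the closed convex cone $\{x\ge0,\ z\ge0,\ 2y^2\le xz\}$. We have $epi(\psi)\subseteq Q$ and $\psi(x,0)=x^2$. Taking the closure of $epi(\psi)$ therefore adds exactly the points $(0,0,z)$ with $z\ge0$. So $A\subseteq Q$ is compact and convex, and $a^\circ=(\frac1{10},0,\frac12)$ is an interior point. Since $\psi_2<6x^2$ when $|\eta|<2$,

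$$A\text{ and }Q\text{ coincide in the region }\{z\ge6x^2,\ x+z\le1\}.\tag{3}$$

*Properties (a)–(c).* We can write

$$\psi_2=\frac{\big(y-xb(x)/2\big)^2}{x}+x^2\Big(1-\frac{\sin^2(\ln x)}{100}\Big).$$

Together with $A\subseteq Q$, this gives (a). At $(\sigma_k,y_k)$ with $y_k:=\sigma_kb(\sigma_k)/2$, we have $\psi_2=\lambda\sigma_k^2$ and $\psi_1=\sigma_k^2/50$, which gives (c). Finally, $\psi=\psi_2$ near $(s_k,0)$ and $b(s_k)=0$. Hence $\psi(s_k,0)=s_k^2$ and $\nabla\psi(s_k,0)=(2s_k,0)$, and convexity gives (b).

*Derivability at $a\ne0$.* If the first coordinate of $a$ is positive, then $A$ is given near $a$ by $\psi_1\le z$, $\psi_2\le z$ and $x+z\le1$. Otherwise, by (3), it is given by $2y^2/z\le x$ and $x+z\le1$. Each active gradient is a nonzero outer normal to $A$ at $a$, so it has negative inner product with $a^\circ-a$. Remark 2.1(iii) applies.

*Derivability at $0$.* By Remark 2.1(ii), it suffices to consider $w\in Q\setminus\{0\}$. If $w_3>0$, then for bounded $u$ and small $t$ the point $tw+\frac12t^2u$ lies in the region in (3). It belongs to $A$ if and only if $w+\frac12tu\in Q$. Both second-order sets therefore equal $T(Q,w)$.

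If $w_3=0$, then $w=(\alpha,0,0)$ with $\alpha>0$. Uniformly for bounded $u$,

$$\psi(\alpha t+\tfrac12t^2u_1,\tfrac12t^2u_2)=\alpha^2t^2+O(t^{5/2}).$$

Both sets then equal $\{u\mid u_3\ge2\alpha^2\}$. ∎

By (b) and (c), the projection of $A$ onto the $(x,z)$-plane oscillates between two parabolas. To make this visible in $C+A$, we need a boundary point where $C$ is not flat in one direction and has finite curvature in another. The next lemma finds one. It is a Lipschitz form of the classical theorem on totally umbilical surfaces, and is close in spirit to the rigidity of two incompatible gradients in [13].

For a compact convex set $C\subseteq\mathbb R^3$, let $P$ be the metric projection onto $C$ and $d$ the distance to $C$. On the connected open set $U:=\mathbb R^3\setminus C$, the field $\nu(p):=(p-P(p))/d(p)=\nabla d(p)$ is locally Lipschitz. Recall that $\nabla(d^2/2)=I-P$ and that $P$ is monotone and nonexpansive. So $P$ is differentiable almost everywhere, and $P'(p)$, where it exists, is symmetric with eigenvalues in $[0,1]$. For $p\in U$ we also have $P'(p)\nu(p)=0$.

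**Lemma 3.2.** *If $C$ has more than one point, there is $p\in U$ at which $P$ is differentiable and the eigenvalues $\mu_1\le\mu_2$ of $P'(p)$ on $\nu(p)^\perp$ satisfy $\mu_1<1$ and $\mu_2>0$.*

*Proof.* Suppose not. Then $P'=\chi\,(I-\nu\nu^T)$ almost everywhere in $U$, with a measurable $\chi:U\to\{0,1\}$. Every Lipschitz vector field $\zeta$ with compact support in $U$ satisfies

$$\int\operatorname{div}P\,\operatorname{div}\zeta=\int\operatorname{tr}(P'\zeta').$$

For smooth $\zeta$ this is integration by parts, and the general case follows by mollification. Since $\operatorname{div}P=2\chi$, we obtain

$$\int\chi\operatorname{tr}(N\zeta')=0,\qquad N:=I+\nu\nu^T.$$

Fix a closed ball in $U$, and take $\zeta=N^{-1}\phi$ with $\phi$ smooth and supported in it. The matrix $N^{-1}=I-\frac12\nu\nu^T$ is Lipschitz on the ball. Hence $|\operatorname{tr}(N\zeta')-\operatorname{div}\phi|\le L\|\phi\|$ almost everywhere, with $L$ independent of $\phi$, and

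$$\Big|\int\chi\operatorname{div}\phi\Big|\le L\int\|\phi\|.$$

So the distributional gradient of $\chi$ is locally bounded, and $\chi$ has a continuous representative. As $U$ is connected, either $\chi=0$ almost everywhere or $\chi=1$ almost everywhere.

For a unit vector $v$ and a maximizer $c$ of $\langle v,\cdot\rangle$ on $C$, we have $P(c+v)=c$ and $\nu(c+v)=v$. If $\chi=0$, then $P$ is constant on $U$, so all these maximizers coincide and $C$ is a point. If $\chi=1$, differentiating $d\,\nu=I-P$ gives $\nu'=0$, so $\nu$ is constant. Both cases are impossible. ∎

**Theorem 3.1.** *(i) If $m\le2$, the sum of two second-order derivable compact convex subsets of $\mathbb R^m$ is second-order derivable.*

*(ii) For every compact convex set $C\subseteq\mathbb R^3$ with more than one point, there is a rotation $R$ such that $C+RA$ is not second-order derivable.*

*(iii) If $m\ge3$, a nonempty compact convex set $C\subseteq\mathbb R^m$ has a second-order derivable sum with every second-order derivable convex body if and only if $C$ is a point.*

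*Proof.* (i) The case $m=1$ is trivial. Let $S\subseteq\mathbb R^2$ be compact and convex, with $0\in S\subseteq\{(x,z)\mid z\ge0\}$. Put $f_S(t):=\inf\{z\mid(t,z)\in S\}\in[0,+\infty]$. We claim that

$$T^2(S,0,e_1)=T^{b(2)}(S,0,e_1)\iff \lim_{t\to0^+}f_S(t)/t^2\text{ exists in }[0,+\infty].\tag{4}$$

If $e_1\notin T(S,0)$, both sets are empty and the limit is $+\infty$. If $e_1\in T(S,0)$ and $S$ is a segment, both statements again hold. In the remaining case $f_S(t)=o(t)$, so convexity gives $f_S(t+O(t^2))=f_S(t)+o(t^2)$. Moreover, the upper boundary of $S$ over small $t>0$ has height at least $ct$ for some $c>0$. The two sets are then $\{u_2\ge2\liminf f_S(t)/t^2\}$ and $\{u_2\ge2\limsup f_S(t)/t^2\}$, which proves (4).

Now let $S=C_1+C_2$, $x\in S$ and $w\in T(S,x)\setminus\{0\}$. If $w$ is interior to $T(S,x)$, both second-order sets are $\mathbb R^2$. Otherwise, after translating the summands and changing linear coordinates, we have $x=0\in C_1\cap C_2$, $w=e_1$ and $S\subseteq\{z\ge0\}$. Each $f_{C_i}$ is nonnegative, convex and zero at $0$, so for $t>0$

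$$f_S(t)=\inf\{f_{C_1}(t_1)+f_{C_2}(t_2)\mid t_1,t_2\ge0,\ t_1+t_2=t\}.$$

By (4), $f_{C_i}(t)/t^2$ tends to some $\kappa_i\in[0,+\infty]$. Comparing each $f_{C_i}$ with parabolas gives $f_S(t)/t^2\to(\kappa_1^{-1}+\kappa_2^{-1})^{-1}$, where $0^{-1}=\infty$ and $\infty^{-1}=0$. We conclude by (4).

(ii) Take $p$ from Lemma 3.2. Choose positively oriented orthonormal coordinates with origin $P(p)$ such that

$$p=(0,0,-\delta),\qquad \delta>0,\qquad P'(p)=\operatorname{diag}(\mu_1,\mu_2,0).$$

Then $0\in C\subseteq\{z\ge0\}$. We show that, in these coordinates, $T^2(C+A,0,e_1)\ne T^{b(2)}(C+A,0,e_1)$.

*Step 1: expansions for $C$.* For $\xi=(\xi_1,\xi_2,0)$, put $c(\xi):=P(p+\xi)=(\mu_1\xi_1,\mu_2\xi_2,0)+o(\|\xi\|)$. Taylor's formula gives

$$d^2(p+\xi)=\delta^2+\sum_{i=1}^2(1-\mu_i)\xi_i^2+o(\|\xi\|^2).$$

Comparing this with $d^2(p+\xi)=\|p+\xi-c(\xi)\|^2$, we obtain

$$2\delta\,c_3(\xi)=\sum_{i=1}^2\mu_i(1-\mu_i)\xi_i^2+o(\|\xi\|^2).\tag{5}$$

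Let $\theta:=2\delta\mu_1/(1-\mu_1)\ge0$. For $s>0$, put $\xi(s):=\frac{2\delta s}{1-\mu_1}e_1$ and $\bar c(s):=c(\xi(s))$. By (5),

$$\bar c(s)=\big(\theta s+o(s),\ o(s),\ \theta s^2+o(s^2)\big).\tag{6}$$

The vector $p+\xi(s)-\bar c(s)=(2\delta s,0,-\delta)+o(s)$ is an outer normal to $C$ at $\bar c(s)$. Consequently,

$$q_3\ge2sq_1-\theta s^2+o(s^2)\quad\text{for }q\in C\text{ with }|q_1|+|q_2|=O(s).\tag{7}$$

*Step 2: an element of the contingent set.* By (6) and Proposition 3.2(c), the convex set $C+A$ contains

$$\bar c(\lambda\sigma_k)+a_k=\big((1+\lambda\theta)\sigma_k+o(\sigma_k),\ o(\sigma_k),\ \lambda(1+\lambda\theta)\sigma_k^2+o(\sigma_k^2)\big).$$

Since $0\in A$, it also contains the two points

$$c(\pm\sigma_ke_2)=\big(o(\sigma_k),\ \pm\mu_2\sigma_k+o(\sigma_k),\ O(\sigma_k^2)\big).$$

Because $\mu_2>0$, a convex combination of $\bar c(\lambda\sigma_k)+a_k$ with one of these two points, the latter having weight $o(1)$, has second coordinate zero. This combination has the form $\big(t_k,\,0,\,(\frac{\lambda}{1+\lambda\theta}+o(1))t_k^2\big)$ with $t_k\to0^+$. Therefore

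$$u^*:=\Big(0,0,\frac{2\lambda}{1+\lambda\theta}\Big)\in T^2(C+A,0,e_1).$$

*Step 3: $u^*$ is not in the adjacent set.* Now take $t_k:=(1+\theta)s_k$. Suppose that $u_k\to u^*$ and $t_ke_1+\frac12t_k^2u_k=q+(x,y,z)$, where $q\in C$ and $(x,y,z)\in A$ depend on $k$. Since $q_3\ge0$, we have $z=O(s_k^2)$. Proposition 3.2(a) gives $x=O(s_k)$ and $y=O(s_k^{3/2})$, so (7) applies with $s=s_k$. Adding (7) and Proposition 3.2(b), we get

$$q_3+z\ge2s_kt_k-(1+\theta)s_k^2+o(s_k^2)=\Big(\frac1{1+\theta}+o(1)\Big)t_k^2.$$

This forces $\frac{\lambda}{1+\lambda\theta}\ge\frac1{1+\theta}$, which is false because $\lambda<1$.

(iii) Translations preserve derivability. If $C$ has two points, choose a three-dimensional subspace $V$ such that $\pi C$ has two points, and take $R$ from (ii) for $\pi C$. The body $RA\times B_\rho$ is second-order derivable. For large $\rho$, its sum with $C$ is not, by (2). ∎

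**Example 3.1.** Let $B$ be the closed unit ball of $\mathbb R^3$. Since $B$ is invariant under rotations, Theorem 3.1(ii) shows that the parallel body $A+B$ is not second-order derivable. Thus the constant maps with values $A$ and $B$ are second-order semi-differentiable, while their sum is not second-order proto-differentiable.

When the summands may depend on a parameter, the critical dimension of the range drops from three to two.

**Theorem 3.2.** *Let $n\ge1$ and $F\in\mathcal L(\Omega,\mathbb R^m)$.*

*(i) If $m=1$, then $F=[f_1,f_2]$ is a universal summand if and only if $f_1$ and $f_2$ are parabolically differentiable.*

*(ii) If $m\ge2$, then $F$ is a universal summand if and only if it is single-valued and parabolically differentiable.*

*Proof.* (i) Sufficiency follows from Lemma 2.1(ii), Remark 2.3 and the equality $[f_1,f_2]+[g_1,g_2]=[f_1+g_1,f_2+g_2]$. For necessity, restrict $F$ to a line by Lemma 2.2(i), and add $\{g\}$ with $g\in\mathcal E$. By Lemmas 2.1(ii) and 3.1, $f_1$ and $f_2$ are parabolically differentiable on that line. Remark 2.3 completes the argument.

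(ii) Sufficiency is Proposition 3.1. If a universal summand is single-valued, its components are parabolically differentiable by Lemma 2.2(ii) and part (i). It remains to exclude a universal summand $F$ such that some value $F(x_0)$ has two points. By Lemma 2.2, we may assume that $n=1$ and $m=2$. We may also choose coordinates $(y,z)$ in the range so that the projection of $F(x_0)$ onto the $y$-axis has an interior point $y_0$.

*Step 1: the lower boundary.* For a locally Lipschitz map $H$ with nonempty compact convex values in $\mathbb R^2$, put

$$f_H(x,y):=\inf\{z\mid(y,z)\in H(x)\}\in(-\infty,+\infty].$$

This function is convex in $y$. If $y_0$ is interior to the $y$-projection of $H(x_0)$, then $f_H$ is bounded near $(x_0,y_0)$. By convexity it is Lipschitz in $y$ on a smaller neighbourhood, with a constant $L'$ independent of $x$.

Let $L$ be a local Lipschitz constant of $H$. The point $(y,f_H(x,y))$ lies within $L|x-x'|$ of $H(x')$, so

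$$f_H(x',y)\le f_H(x,y)+L(1+L')|x-x'|.$$

Thus $f_H$ is Lipschitz near $(x_0,y_0)$. If $H\in\mathcal L$, Lemma 2.1(i) gives $f_H\in\mathcal E$ there.

In particular, $f:=f_F$ belongs to $\mathcal E(I\times J)$ for an open box $I\times J$. For $g\in\mathcal E(I)$, the map $x\mapsto\{(0,g(x))\}$ belongs to $\mathcal L$. Adding it to $F$ shows that $f(x,y)+g(x)$ belongs to $\mathcal E(I\times J)$. By Lemma 3.1, $f(\cdot,y)$ is parabolically differentiable for every $y\in J$.

*Step 2: semiconvexity in $x$.* Choose a nondegenerate closed box $W_0$ and $\tau>0$ with $W_0+[0,2\tau]\times\{0\}\subseteq I\times J$. By Step 1, $W_0$ is the union of the closed sets

$$E_j:=\{(x,y)\in W_0\mid f(x+2t,y)-2f(x+t,y)+f(x,y)\ge-jt^2\ \ \forall t\in(0,\tau]\},\qquad j\in\mathbb N.$$

By Baire's theorem, some $E_j$ contains an open box $W$ of width less than $\tau$. On $W$, the continuous function $f(x,y)+\frac j2x^2$ is midpoint convex in $x$, hence convex in $x$.

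*Step 3: choice of the base point.* Take a closed disc in $W$ with centre $p_1$. For large $\kappa$, the function $f(p)-\kappa\|p-p_1\|^2$ attains its maximum over the disc at an interior point. By a translation in $x$ and Lemma 2.2(iii), we may move this point to the origin and subtract an affine function from $f$. We then have

$$f(0,0)=0,\qquad f(x,y)\le\kappa(x^2+y^2)\quad\text{near }(0,0).$$

Step 2 gives $f(t,0)\ge-f(-t,0)-jt^2\ge-(\kappa+j)t^2$. Since $f\in\mathcal E$, it follows that

$$f(t,0)=\gamma t^2+o(t^2)\quad(t\to0^+)\tag{8}$$

for some real $\gamma$. Also, $f(t,\pm t)-f(t,0)\le Mt^2$ for some $M>0$ and all small $t>0$. Convexity in $y$ yields

$$f(t,y)\le f(t,0)+Mt|y|\ \text{ for }|y|\le t,\qquad f(t,y)\ge f(t,0)-Mt|y|\ \text{ for all }y.\tag{9}$$

*Step 4: the second summand.* Define

$$G(x):=\{(y,z)\mid(x+z,y,z)\in A\}.$$

Its graph is an invertible linear image of $A$, so it is compact, convex and second-order derivable. Its domain contains $-1$ and $\sigma_1-\lambda\sigma_1^2>0$, and hence a neighbourhood of $0$. The support functions of $G(x)$ in unit directions are concave in $x$ and uniformly bounded, so $G$ is Lipschitz near $0$. Thus $G\in\mathcal L$ near $0$.

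Since $F(0)\subseteq(F+G)(0)$ and $F$ is a universal summand, Step 1 shows that $\varphi:=f_{F+G}$ belongs to $\mathcal E$ near $(0,0)$. We have

$$\varphi(t,0)=\inf\{f(t,-y)+z\mid(t+z,y,z)\in A\}.$$

For $t=\sigma_k-\lambda\sigma_k^2$, the point $a_k$ is admissible in this infimum. By (8) and (9),

$$\varphi(t,0)\le f(t,0)+Mt|y_k|+\lambda\sigma_k^2=(\gamma+\lambda+o(1))t^2.\tag{10}$$

For $t=s_k$, every admissible point satisfies $z\ge2t(t+z)-t^2\ge t^2$ by Proposition 3.2(b). Proposition 3.2(a) then gives $2y^2\le(t+z)z\le2z^2/t$, so $t|y|\le\sqrt t\,z$. By (8) and (9), for large $k$,

$$\varphi(t,0)\ge f(t,0)+(1-M\sqrt t)\,t^2=(\gamma+1+o(1))t^2.\tag{11}$$

By continuity, (10) and (11) give $\varphi(0,0)=0$. They also show that $\varphi(t,0)/t^2$ has no limit in $[-\infty,+\infty]$. This contradicts $\varphi\in\mathcal E$. ∎

**Remark 3.2.** Let $F\in\mathcal L(\Omega,\mathbb R^m)$ have a value $F(x_0)$ with more than one point.

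(i) If $m\ge3$, a constant map $G\in\mathcal L$ already gives $F+G\notin\mathcal L$. Indeed, apply Theorem 3.1(iii) to $F(x_0)$ and use (1) with $w=u=0$.

(ii) If $m\ge2$ and $gr(F)$ is convex, then $G$ can be chosen with convex graph. In this case $f$ is convex, so the conclusion of Step 2 holds with $j=0$ and the summands $\{(0,g)\}$ are not needed. All other summands used in the proof and in Lemma 2.2 can be taken with convex graphs.

We finish with the generalized perturbation maps of [1, 2]. Theorem 3.1 in [1] gives their second-order proto-differentiability when the base map $F$ is single-valued. In our class, with $\dim Z\ge2$, that conclusion fails for every other base map.

**Theorem 3.3.** *Let $\dim Y\ge1$ and $\dim Z\ge2$, and suppose that $F\in\mathcal L(X\times Y,Z)$ is not single-valued. Then there are an open set $\Omega'\subseteq Y$, a map $K\in\mathcal L(\Omega',Z)$ and a closed ball $D\subseteq\Omega'$ of positive radius with centre $y_0$ such that*

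$$\Gamma(x,z):=\{y\in D\mid z\in F(x,y)+K(y)\}$$

*fails to be second-order proto-differentiable at some point relative to $y_0$, in some direction.*

*Proof.* Choose $x_0$ such that $F(x_0,\cdot)$ is not single-valued. This map belongs to $\mathcal L(Y,Z)$ by Remark 2.2. By Theorem 3.2(ii), there is $K\in\mathcal L(\Omega',Z)$ such that $F(x_0,\cdot)+K$ is not second-order proto-differentiable at some point $(y_0,z_0)$ of its graph, in some direction $(r,q)$.

By (1), the map $H(x,y):=F(x,y)+K(y)$ is then not second-order proto-differentiable at $((x_0,y_0),z_0)$ in the direction $((0,r),q)$. Let $D\subseteq\Omega'$ be a closed ball centred at $y_0$. Near $(x_0,z_0,y_0)$, the graph of $\Gamma$ is the graph of $H$ with its coordinates permuted. Remark 2.1(i) gives the conclusion. ∎

## 4. CONCLUSION

We have classified the locally Lipschitz, compact convex-valued maps between finite-dimensional spaces whose addition preserves second-order proto-differentiability within that class. If the domain has positive dimension, set-valued examples exist only for a one-dimensional range. For Minkowski sums of compact convex sets, examples with more than one point exist only in dimensions one and two. In the other dimensions, a sum rule for a set-valued summand in this class must therefore also restrict the second summand, as the TP-derivative condition of [1] does. Nonconvex values and infinite-dimensional spaces are not treated here.
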